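# The Limits of Predicting Sharpness with a Minimalist Example: Dataset Difficulty, One Nonlinear Neuron, and PSPACE-Hardness

Claude

*Autonomous unpublished manuscript*

## Abstract

Sharpness tends to rise during training, and one would like to know in advance by how much. For linear networks with one neuron per layer, Yoo, Song and Yun (2025) answer this question through one number, the *dataset difficulty*. They also begin an extension to a nonlinear neuron on orthogonal inputs. We ask what remains when the inputs are only linearly independent. For a tanh neuron on difficult data, their prediction is still an asymptotic upper bound, but deciding whether it is attained is PSPACE-hard. From a quantified Boolean formula we build a dataset, with inputs and labels of norm at most one, on which gradient flow from standard random initialization converges to zero loss with high probability. If the formula is true, the sharpness never exceeds 1. If it is false, the final sharpness matches the prediction, which can be arbitrarily large. Hence, unless P = PSPACE, no efficiently computable notion of difficulty predicts the sharpening of one nonlinear neuron, even within an exponential factor.

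## 1. Introduction

Cohen et al. (2021) measure *progressive sharpening* by the largest Hessian eigenvalue reached along gradient flow (GF). In their experiments, this value indicates which step sizes will bring gradient descent to the edge of stability. It would therefore be useful to estimate it without training.

Yoo, Song and Yun (2025) do so for linear networks of width one. GF conserves the imbalance between the layers, so the final sharpness can be expressed through a dataset difficulty $Q$. Their experiments find that the resulting prediction correlates well with the sharpness of nonlinear networks. Their Appendix E considers one nonlinear neuron with orthogonal inputs. It reduces the limit of GF to a scalar equation and leaves further analysis open.

The natural next case is linearly independent inputs, where the global minimizers still form an explicit one-parameter family. One might expect a suitable correction of $Q$ to say roughly which member GF selects. We show that, in the worst case, no efficiently computable correction does. Our contributions are the following.

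- In Section 3.1, we show that the linear prediction survives as an upper bound on difficult data.
- In Section 3.2, we state our main result: it is PSPACE-hard to distinguish "the prediction is almost exact" from "the sharpness never exceeds 1."
- In Section 4, we construct the hard datasets and describe GF on them. The proofs are in Appendix A.

### 1.1. Related Works

**Progressive Sharpening.** Marion and Chizat (2024) bound the sharpness of GF solutions in deep linear networks. Liu et al. (2025) follow a width-one linear network through the edge of stability. Singh et al. (2026) relate the Hessian spectrum to the data. These works give estimates, whereas we give a limit on all efficiently computable estimates.

**Implicit Bias of One Neuron.** Vardi and Shamir (2021) observe that, with the outer weight frozen, a strictly monotone neuron that reaches zero loss selects the nearest interpolator. For a ReLU neuron they exclude exact data-independent regularizers, and they suggest approximate or data-dependent descriptions instead. In our setting, training the outer weight makes even a rough data-dependent description intractable.

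**Computation by Descent Dynamics.** Polynomial-space computation can be simulated by continuous-time symmetric Hopfield networks (Šíma and Orponen, 2003) and by online gradient descent on a designed sequence of examples (Chatziafratis et al., 2019). We have one neuron, a full-batch flow and a random initialization, and the flow must end at a global minimum. We borrow three standard ideas:

- Rapidly decreasing weights make symmetric interactions act in one direction, as in the Hopfield literature.
- Iterated Chebyshev polynomials produce exponentially many oscillations, as in Nesterov's Chebyshev–Rosenbrock function (see Gürbüzbalaban and Overton, 2012).
- Finite differences extract monomials from an activation (Leshno et al., 1993).

## 2. Nonlinear Minimalist Model

**Notation.** The letter $c$ denotes positive constants that depend only on the activation and may change from line to line. We write $x=x'\pm e$ for $|x-x'|\le e$.

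**Model.** The network is $f(x;\theta)=v\,h(x^\top u)$, with parameters $\theta=(u,v)\in\mathbb R^d\times\mathbb R$.

**Assumption 2.1 (Activation).** The function $h$ is smooth, with $h'>0$, $h(0)=0$ and $h'(0)=1$. Its Taylor coefficients $h_j$ at $0$ are rational, and infinitely many are nonzero.

Examples are tanh and arctan.

**Task.** The data matrix $X\in\mathbb R^{N\times d}$ has linearly independent rows and singular values $\sigma_1\ge\dots\ge\sigma_N>0$. For labels $y$, put
$$a=Xu,\qquad D=\operatorname{diag}h'(a),\qquad z=v\,h(a)-y,\qquad L=\frac{\|z\|^2}{2N}.$$
We train by GF on $L$. Let $\Pi$ be the projection onto the row space of $X$. The zero-loss points are those with $\Pi u=X^+h^{-1}(y/v)$.

**Sharpness.** Let $S(\theta)=\lambda_{\max}(\nabla^2L(\theta))$. At zero loss the Hessian is the Gauss–Newton matrix, so
$$N\,S=\big\|v^2DXX^\top D+h(a)h(a)^\top\big\|_2. \tag{1}$$

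**Definition 2.2 (Yoo et al., 2025).** The *dataset difficulty*, *predicted sharpness* and *layer imbalance* are
$$Q=\|X^+y\|^2,\qquad \hat S_2=\frac{\sigma_1^2}{N}\sqrt Q,\qquad C=\|\Pi u\|^2-v^2.$$

For the identity activation and balanced layers, their Theorem 4.3 and Corollary 5.3 place the final sharpness between $\hat S_2$ and $\hat S_2+\|y\|^2/(N\sqrt Q)$.

## 3. Sharpness at Convergence

### 3.1. The Upper Bound Survives

A large outer weight forces small pre-activations, so the imbalance is nearly conserved.

**Lemma 3.1 (Approximate conservation).** Suppose $\|y\|\le1$, $\|z(0)\|\le2$ and $\sigma_N\le1$. On any time interval where $|v|\ge V\ge c$, the imbalance changes by at most $c/(V^3\sigma_N^2)$. Moreover, $C(t)\ge-v(0)^2-c\sigma_N^{-4/5}$ for all $t$.

**Theorem 3.2 (Upper bound).** If, in addition, GF converges to zero loss, then
$$|v(\infty)|\le Q^{1/4}+|v(0)|+c\sigma_N^{-2/5}.$$
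For $h=\tanh$, it follows that $S(\theta(\infty))\le(1+o(1))\hat S_2+1$ as $Q/(\sigma_N^{-8/5}+v(0)^4)\to\infty$.

When a fixed share of the labels lies in the weakest direction, $Q$ has order $\sigma_N^{-2}$, so this regime applies as $\sigma_N\to0$.

### 3.2. The Lower Bound Cannot Be Repaired

Deciding the truth of a quantified Boolean formula is PSPACE-complete (Stockmeyer and Meyer, 1973).

**Theorem 3.3 (Hardness of progressive sharpening).** Fix $h$ satisfying Assumption 2.1. A polynomial-time algorithm takes a quantified Boolean formula $\varphi$ of length $n\ge2$ and an integer $S_0$ in binary. It outputs a rational dataset with $X$ square and invertible,
$$\|X\|_2\le1,\qquad\|y\|\le1,\qquad\hat S_2\ge S_0,$$
and with $N=\mathrm{poly}(n)$ independent of $S_0$. From every initialization satisfying
$$\|\theta(0)\|_\infty\le2^n,\qquad u_1(0)+v(0)\ge2^{-n}, \tag{2}$$
GF converges to a point of zero loss, and:

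- if $\varphi$ is true, then $S(\theta(t))\le1$ for all $t\in[0,\infty]$;
- if $\varphi$ is false, then $S(\theta(\infty))=(1\pm2^{-n})\,\hat S_2$.

Taking $S_0=2^{3\lceil N^\gamma\rceil+2}$ gives the following.

**Corollary 3.4.** For every fixed $\gamma>0$, it is PSPACE-hard to approximate $\max\{1,S(\theta(\infty))\}$ within a factor $2^{N^\gamma}$, even for $u(0)=0$ and $v(0)=1$. The same holds for $\max\{1,\sup_tS(\theta(t))\}$.

The true instances also give an unconditional statement: $\hat S_2$ can overestimate the sharpness by an arbitrary factor.

**Remark 3.5 (Random initialization).** Take $u(0)\sim\mathcal N(0,I/(3d))$ and $v(0)\sim\mathcal N(0,1/3)$, as in the experiments of Yoo et al. with their $\alpha\beta$ initialization. Then (2) holds with probability $1/2-o(1)$. If $h$ is odd, then $L(-\theta)=L(\theta)$, so the conclusions hold with probability $1-o(1)$. For tanh, the outcome is therefore a property of the dataset.

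**Remark 3.6 (Other activations).** The pre-activations in our construction stay near $0$, so $h$ may be changed outside a neighborhood of $0$. In particular, Theorem 3.3 covers the non-monotone activation $a\mapsto\mathrm{SiLU}(2a)$.

## 4. A Dataset That Evaluates a Formula

### 4.1. An Analog Circuit

A *circuit* is a list of signals $\bar\xi_1,\dots,\bar\xi_m:[0,T]\to[-1,1]$, each of one of two kinds.

- A *gate* satisfies $\bar\xi_j=q_j(\bar\xi)$. Here $q_j$ is a rational polynomial of degree at most 3 in at most two earlier signals, and it maps $[-1,1]^2$ into $[-1,1]$.
- A *latch* satisfies $\bar\xi_j'=K_j\bar\xi_i^{\,2}(\bar\xi_{i'}-\bar\xi_j)$ and $\bar\xi_j(0)=0$, where $i,i'<j$ and $K_j>0$.

**Lemma 4.1 (Circuit).** Fix $T\ge100$. From $\varphi$ one can compute in polynomial time a circuit with $K_j\le2^{cn}$ and $\bar\xi_m\ge0$ such that:

- if $\varphi$ is true, then $\bar\xi_m\ge0.9$ on $[1,T]$;
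- if $\varphi$ is false, then $\bar\xi_m\le T^{-3}$ on $[0,T]$.

### 4.2. The Dataset

**Constants.** Let $r\ge2$ be the least index with $h_r\ne0$. Fix $k'>k\ge\max\{6,r+2\}$ of equal parity with $h_kh_{k'}\neq0$.

Put $P(p)=p+p^r-p^k$, and fix $0<p_1<p_2<1$ with $pP'-P\ge p^r/2$ on $[0,p_2]$. Then $P(p)/p$ increases on $(0,p_2]$, so some power of four $\mu_s\ge1$ satisfies
$$\frac{P(p_1)+8/\mu_s}{p_1}\le\frac{P(p_2)}{p_2}. \tag{3}$$
Apply Lemma 4.1 with $T=10^6r\mu_s$.

**Scales.** Take $K=2^{\mathrm{poly}(n)}$ sufficiently large, and then
$$K^m\ll 1/g\ll R\ll1/\rho\ll M\ll\Lambda_0\ll\Lambda\ll1/\epsilon.$$
All are powers of 16. Each is a sufficiently large fixed power of its predecessor, except that $\epsilon$ may be made smaller still.

From now on, $O(\cdot)$ and $\Omega(\cdot)$ hide factors $R^{\pm c}$, and $o(1)$ means at most $cK^{-1/2}$ in absolute value. Put $\kappa=K^{-3}$ and $\delta=\rho^{2k'}$.

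**Potentials.** The vector $\xi$ has the following coordinates. Each has a mass $\mu_j$ and a stiffness $g_j$.

| Coordinate | $\mu_j$ | $g_j$ | Role |
|---|---|---|---|
| $p$ | $(\Lambda_0/\Lambda)^2$ | $1$ | moves first and pulls $v$ down |
| $s$ | $\mu_s$ | $g$ | later pushes $v$ up |
| $\xi_0=b,\ \xi_1,\dots,\xi_m$ | $K^{-10(j+1)}$ | $K^{-2}\mu_j$ | the constant 1 and the circuit |
| $\zeta$ | $R^{-4}$ | $K^{-1/2}\mu_\zeta$ | runs away if $\varphi$ is true |

For $1\le j\le m$, let $V_j$ be the homogeneous polynomial of degree $k$ that vanishes at $\xi_j=0$ and satisfies
$$\partial_jV_j=-\frac{b^{k-2}\xi_j}{K}+\begin{cases}K\big(b^{k-1}q_j(\xi/b)-b^{k-2}\xi_j\big)&\text{for a gate},\\ K_j\,b^{k-4}\xi_i^2(\xi_{i'}-\xi_j)&\text{for a latch}.\end{cases}$$
Define
$$V_0=K\Big(b-\frac{b^r}{r}\Big),\qquad V_\zeta=b^{k-2}\xi_m\zeta+\frac{\zeta^k}{k}-\frac{\zeta^{k'}}{k'R^{k'-k}},$$
$$F=P(p)+s-\frac{s^r}{K}+\sum_{j=0}^m\mu_jV_j+\mu_\zeta V_\zeta,\qquad G=\sum_{\text{all }j}g_j\xi_j^2.$$

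**Samples.** Split $u=(\tilde u,w)$ and put $\xi_j=\tilde u_j/(\Lambda\sqrt{\mu_j})$, with $p=u_1/\Lambda_0$ first. We specify each input by its pre-activation, which is a linear function of $u$.

By polarization, $F$ is a sum of polynomially many terms $\alpha(e^\top\xi)^{i}$, with rational $\alpha$, integer vectors $e$ and $i\in\{1,r,k,k'\}$. Inverting a Vandermonde matrix gives rationals $\beta_{il}$ with $\sum_{l=1}^{k'}\beta_{il}\,l^{j}=\mathbb 1[i=j]$ for $1\le i,j\le k'$. The dataset has two groups of samples.

1. For each coordinate of $\xi$, there is a sample with pre-activation $\rho\sqrt{g_j}\,\xi_j$ and label $0$.
2. For each term of $F$ and each $l\in\{1,\dots,k'\}$, there is a sample with label $\rho^{2-2i}\delta\alpha\beta_{il}/h_i$. Its pre-activation is $\rho^2l\,e^\top\xi$ plus $\epsilon$ times a coordinate of $w$ that no other sample uses.

Thus
$$X=\begin{pmatrix}X_1&0\\X_2&\epsilon I\end{pmatrix},$$
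where $X_1$ is diagonal and $\|X_2X_1^{-1}\|_2=O(\rho)$. With $Y=\|y\|$, block inversion and the sizes of the entries give
$$\rho^3\le Y\le\rho,\qquad\frac\rho{\Lambda_0}\le\sigma_1\le\frac1{\Lambda_0},\qquad\sigma_N\ge\frac\epsilon2,\qquad Q=\frac{Y^2}{\epsilon^2}. \tag{4}$$
The lower bound on $Y$ comes from the term $\zeta^{k'}$. We choose $\epsilon$ so that $\hat S_2\ge S_0$. All entries have polynomially many bits.

### 4.3. Gradient Flow

We measure progress by the nondecreasing quantity
$$\Gamma=\frac{Y^2-\|z\|^2}{2\rho^2\delta^2}.$$
A linear predictor that does not use $w$ can reach about $\Gamma_*=1/(2g)$. Let $t_3$ be the first time at which $\Gamma=1.01\,\Gamma_*$.

Let $\mathcal B$ be the polytope
$$-\kappa\le p\le1,\quad-\kappa\le s\le K,\quad\zeta_-\le\zeta\le2R,\quad b\le1+\kappa,\quad|\xi_j|\le b+\kappa\ \ (1\le j\le m),$$
where $\zeta_-=-2R$ for even $k$ and $\zeta_-=-R/2$ for odd $k$. The next three lemmas assume (2).

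**Lemma 4.2 (Start and confinement).** There is a time $t_1<t_3$ at which $p=p_2$, $\|w\|\le\Lambda$, and the other coordinates of $\xi$ have size at most $\Lambda^{-1/2}$. Before $t_1$, we have $v^2\le M\Lambda_0$. After $t_1$, we have $v>0$ and $\xi\in\mathcal B$. At all times $\|a\|=O(\rho)$, and GF converges to zero loss.

**Lemma 4.3 (True formula).** If $\varphi$ is true, then $v\le1$ on $[t_1,t_3]$.

**Lemma 4.4 (False formula).** If $\varphi$ is false, then $C\le\Lambda^3$ and $\epsilon v\|w\|\ge1/M$ at time $t_3$.

In the true case, the neuron beats the linear fit by using its nonlinearity. This keeps $v$ bounded while $w$ grows, and the resulting imbalance prevents the predicted sharpening. In the false case, the neuron beats the linear fit only by using $w$. Then $v$ and $w$ grow together, as in the linear model.

## 5. Conclusion

The predicted sharpness of Yoo et al. extends to a tanh neuron as an upper bound on difficult data. Whether it is attained can encode any polynomial-space computation, although the minimizers are explicit and GF converges to one of them.

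This is a worst-case statement about GF, and it does not contradict the correlations observed on natural data. Our datasets are exponentially ill-conditioned, and training on them takes exponential time. Unless P = PSPACE, an efficient two-sided prediction for nonlinear networks must restrict the data, as orthogonality does, or limit the training time.

## A. Technical Details

We rescale time by $N$. With $\psi(a)=h(a)-ah'(a)$, applied entrywise, GF satisfies
$$\dot u=-vX^\top Dz,\qquad\dot v=-z^\top h(a),\qquad\dot C=2v\,z^\top\psi(a),\qquad\tfrac{d}{dt}\tfrac12\|z\|^2=-\|\dot\theta\|^2. \tag{5}$$
In particular, whenever $D\succeq I/2$,
$$-\tfrac d{dt}\|z\|\ge\tfrac14v^2\sigma_N^2\|z\|. \tag{6}$$
The hypotheses of Lemma 3.1 give $|v|\,\|h(a)\|\le3$ at all times. They hold for our dataset by (2) and (4).

### A.1. Proof of Lemma 3.1 and Theorem 3.2

Let $|v|\ge V\ge c$. Since $h$ is increasing, we have $\|a\|\le6/|v|$ and $D\succeq I/2$. As $\|\psi(a)\|\le c\|a\|^2$, equations (5) and (6) give
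$$|\dot C|\le\frac{c\|z\|}{|v|}\le-\frac{c}{V^3\sigma_N^2}\frac{d}{dt}\|z\|.$$
Integration proves the first claim. Wherever $C\le-V^2$, we have $|v|\ge V$. Hence
$$C(t)\ge\min\{C(0),-V^2\}-\frac{c}{V^3\sigma_N^2}.$$
Taking $V=c\sigma_N^{-2/5}$ proves the lemma.

It follows that $|v|\le\|\Pi u\|+|v(0)|+c\sigma_N^{-2/5}$. At the limit, we may assume $|v|\ge\max\{Q^{1/4},V\}$. Then
$$\|\Pi u\|=\|X^+h^{-1}(y/v)\|\le\frac{\sqrt Q}{|v|}+\frac{c}{\sigma_Nv^2}\le Q^{1/4}+c\sigma_N^{-1/5}.$$
For tanh, (1) gives $S\le\sigma_1^2v^2/N+1$. ∎

### A.2. Proof of Lemma 4.1

We may assume that $\varphi$ is in prenex form with $n$ variables. Let $\eta>0$ be a tolerance, to be chosen last.

**Thresholds.** Given rationals $x_0<x_1$ in $[-1,1]$, we build a signal $\Theta(x;x_0,x_1)\in[0,1]$ that is at most $\eta$ for $x\le x_0$ and at least $1-\eta$ for $x\ge x_1$. Start from $(x-\frac{x_0+x_1}2)/2$, iterate $x\mapsto(3x-x^3)/2$, and apply $x\mapsto(1+x)/2$.

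The iterated map is odd and increasing on $[-1,1]$. It multiplies $x\in[0,\frac12]$ by at least $11/8$, and for $x\ge\frac12$ it multiplies $1-x$ by at most $5/8$. So $c\log\frac{4}{\eta(x_1-x_0)}$ gates suffice. The signal $1-\Theta$ is built in the same way.

**Clock.** A latch fed by the constant 1 produces $1-e^{-5n\tau}$. Put
$$\beta_1=2(1-e^{-5n\tau})^2-1,\qquad\beta_{j+1}=4\beta_j^3-3\beta_j,\qquad\Delta_j=9^{j-n-1}.$$
The cubic is 9-Lipschitz and maps both $J_0=[-1,-\frac12]$ and $J_1=[\frac12,1]$ increasingly onto $[-1,1]$. Also $|\beta_j'|\le5n\,9^{j-1}$, and $\beta_1\ge1-\Delta_1/2$ for $\tau\ge1$.

For $\pi\in\{0,1\}^{j-1}$, let $I_\pi$ be the set of times at which $\beta_i\in J_{\pi_i}$ for all $i<j$. It is an interval on which $\beta_j$ increases from $-1$ toward $1$.

**Evaluation.** Represent AND by $xx'$, NOT by $1-x^2$, and OR by De Morgan's law. Each is 8-Lipschitz in the maximum norm. Let $\gamma_{n+1}$ evaluate the quantifier-free part of $\varphi$ on the signals $\Theta(\beta_j;-\frac12,\frac12)$.

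For $j=n,\dots,1$, add the latch
$$\lambda_j'=K_*e_j^2(\gamma_{j+1}-\lambda_j),\qquad e_j=1-\Theta\big(\beta_j;-\tfrac12-\tfrac{\Delta_j}2,-\tfrac12\big).$$
Let $\gamma_j$ be the AND of $\lambda_j$ and $\gamma_{j+1}$ if the $j$-th quantifier is universal, and their OR otherwise.

Let $\varphi_\pi\in\{0,1\}$ be the value of $\varphi$ with its first variables set to $\pi$. We bound $|\gamma_j-\varphi_\pi|$ by some $E_j$ at all times $\tau\le T$ in $I_\pi$ with $\beta_j\ge1-\Delta_j$. We may take $E_{n+1}=8^n\eta$. For the induction step, follow $\beta_j$ through $I_\pi$.

- While $\beta_j\in[-\frac12-\Delta_j,-\frac12]$, we have $\gamma_{j+1}=\varphi_{\pi0}\pm E_{j+1}$. Crossing the first half of this range takes time at least $9^{-n}/(10n)$, and $e_j^2\ge\frac14$ there.
- Afterwards $e_j\le\eta$, so $\lambda_j$ moves by at most $2K_*\eta^2T$.
- When $\beta_j\ge1-\Delta_j$, we have $\gamma_{j+1}=\varphi_{\pi1}\pm E_{j+1}$.

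So we may take
$$E_j=8\big(E_{j+1}+2e^{-K_*9^{-n}/(40n)}+2K_*\eta^2T\big).$$
Choosing $K_*=2^{cn}$, and then $\eta=2^{-cn}$ with a larger constant, makes $E_1,\eta\le T^{-3}$. The output is $\bar\xi_m=\big(\gamma_1\,\Theta(\beta_1;1-\Delta_1,1-\Delta_1/2)\big)^2$. ∎

### A.3. Reparameterization of the Minimalist Model

Define
$$\nu=\frac v\delta,\qquad A=\frac{y^\top h(a)}{\rho^2\delta},\qquad B=\frac{\|h(a)\|^2}{\rho^2},\qquad\omega=\epsilon\|w\|,\qquad\phi=\frac{Y\omega}{\rho^2\delta}.$$
Then $\Gamma=\nu A-\nu^2B/2$. If $\Gamma>0$ and $\nu>0$, it follows that
$$\Gamma\le\nu A,\qquad\nu B\le2A,\qquad2\Gamma\le A^2/B. \tag{7}$$
While $v>0$, we use the time $d\tau=\rho^2\delta\Lambda^{-2}v\,dt$, and a prime on a coordinate denotes $d/d\tau$.

Suppose $\|\xi\|=O(1)$ and $\omega\le\sqrt\rho$. At $w=0$, Taylor's theorem and the choice of the $\beta_{il}$ give $A=F+E$, where
$$|E|+\|\xi\|\,\|\nabla E\|=O(\rho^2)\|\xi\|^{k'+1}.$$
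Restoring $w$ shifts $a$ by a vector of norm $\omega$. This changes $A$ by at most $2\phi$ and $\nabla_\xi A$ by $O(\rho^2\phi)$. The first group of samples contributes $(1+O(\rho))G$ to $B$, and the second has pre-activations of norm at most $O(\rho^2)\|\xi\|+\omega$. Therefore
$$|A-F|\le O(\rho)\|\xi\|^{k'}+2\phi,\qquad(1-O(\rho))G\le B\le(1+O(\rho))G+\phi^2. \tag{8}$$
The exact equation $\mu_j\xi_j'=\partial_jA-\nu\,\partial_jB/2$ becomes
$$\mu_j\xi_j'=\partial_jF-\nu g_j\xi_j+O\big(\rho^2(1+\phi)+\nu(\rho\|\xi\|+\omega)\big). \tag{9}$$
Since $\psi$ vanishes to order $r$ at $0$, equation (5) similarly gives
$$\frac{\dot C}{2\rho^2\delta v}=\xi^\top\nabla F-F+O\big(\rho\|\xi\|^{k'}+(\phi+\nu B)\|a\|^{r-1}\big). \tag{10}$$
Finally, the block form of $X$ and (4) give
$$\omega\le4\|h(a)\|,\qquad\|h(a)\|\le O(\rho)+2\omega,\qquad\omega\le\rho^3\phi. \tag{11}$$

### A.4. Proof of Lemma 4.2

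**Step 1: leaving the origin.** By (5) and Cauchy–Schwarz, $\|\theta(t)-\theta(0)\|\le\sqrt{2t}$. All columns of $X$ except the first have norm $O(1/\Lambda)$. So for $t\le\Lambda_0^{3r+4}$, we have $\|w\|\le\Lambda$, and the coordinates of $\xi$ other than $p$ have size at most $\Lambda^{-1/2}$.

In this time range, and while $|p|\le1$, setting all entries of $u$ except $u_1$ to zero changes $\dot u_1,\dot v,A,B,\Gamma$ by at most $\Lambda^{-1/3}$. This is negligible against every power of $\Lambda_0$ below, and we omit it in Steps 1 and 2.

Put $\lambda=\rho^2\delta/\Lambda_0$. While $|u_1|,|v|\le2^{4n}$,
$$\dot u_1=\lambda v\,(1\pm\Lambda_0^{-1/2}),\qquad\dot v=\lambda u_1(1\pm\Lambda_0^{-1/2}).$$
Without the errors, $u_1+v$ grows as $e^{\lambda t}$ and $u_1-v$ decays as $e^{-\lambda t}$. Define $t_0$ by $e^{\lambda t_0}=2^{2n}$. By (2) and Grönwall's inequality, $u_1,v\in[1,2^{4n}]$ at $t_0$, and so $\Gamma(t_0)\ge\nu p/2\ge1/\Lambda_0$. Since $v=0$ implies $\Gamma=0$, we have $v>0$ from then on.

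**Step 2: reaching $p_2$.** Put $C_1=u_1^2-v^2$, and consider the times after $t_0$ while $p\le p_2$ and $C_1\ge-2^{8n}$. The bound $v\|h(a)\|\le3$ gives $vu_1\le6\Lambda_0/\rho$. Hence $v^2\le vu_1+2^{8n}\le M\Lambda_0$.

By (7), we have $vp\ge\Lambda_0^{-2}$, so $p\ge\Lambda_0^{-3}$. Also $\nu B\le cp$ and $\|a\|=O(\rho p)$. Equation (10) for the two remaining weights gives
$$\dot C_1\ge\tfrac12\rho^2\delta\,vp^r\ge\Lambda_0^{-3r}.$$
Since $C_1\le\Lambda_0^2$, the coordinate $p$ reaches $p_2$ at a time $t_1\le\Lambda_0^{3r+3}$. We set $\tau(t_1)=0$.

Steps 3–5 are carried out up to the first time after $t_1$ at which $\xi$ reaches $\partial\mathcal B$ or $\omega$ reaches $\sqrt\rho$. They show that there is no such time.

**Step 3: the outer weight is in equilibrium.** Put $v_*=y^\top h(a)/\|h(a)\|^2$, so that $\dot v=-\|h(a)\|^2(v-v_*)$. While $\|h(a)\|\ge1/(2M)$, equations (4) and (5) give
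$$\big\|\tfrac d{dt}h(a)\big\|\le\frac{cM}{\Lambda_0^2},\qquad|\dot v_*|\le\frac{cM^3}{\Lambda_0^2},\qquad|v-v_*|\le cM.$$
Initially $\|h(a)\|<1/(2M)$. So whenever $\|h(a)\|\ge1/M$, it has been at least $1/(2M)$ for the preceding $\Lambda_0$ units of time. Then
$$|v-v_*|\le cMe^{-\Lambda_0/(4M^2)}+cM^5/\Lambda_0^2\le1/\Lambda_0.$$
Consequently, whenever $\|h(a)\|\ge1/M$, the following hold up to additive errors of at most $1/M$:
$$\nu B=A,\qquad2\Gamma=\nu A=\nu^2B=A^2/B. \tag{12}$$
In particular, $\sqrt{2\Gamma(t_1)}=P(p_2)/p_2+O(\rho)>1$, and $t_1<t_3$.

**Step 4: the effect of $w$ is small.** After $t_1$, write $\|z\|=Y\cos\vartheta$, with $\vartheta\in(0,\pi/2)$ nondecreasing. If $\omega\ge4/M$, then (11) and (12) give $Y\sin\vartheta\le2v\|h(a)\|$. Combining this with (6) and (11),
$$\dot\omega\le2\epsilon^2v\|z\|\le\frac{32\,Y\sin\vartheta}{v}\,\dot\vartheta\le c\,(O(\rho)+\omega)\,\dot\vartheta.$$
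Grönwall's inequality gives $\omega\le c/M+O(\rho)\vartheta=O(\rho)$.

Either $\omega\le c/M$, in which case $\phi\le1$, or $Y\omega\le O(\rho)Y\vartheta\le O(\rho^2)v$. In both cases $\phi=O(1+\nu)$. So the error in (9) is $O(\rho)(1+\nu)$.

**Step 5: invariance of $\mathcal B$.** The ratios of the masses give
$$\partial_jF/\mu_j=\partial_jV_j\pm K^{-8}\qquad\text{on }\mathcal B,\quad0\le j\le m. \tag{13}$$
On the faces bounding $p$, $s$ and $\zeta$, and on $b=1+\kappa$, substitution shows that $\partial_jF$ points inward with size $\Omega(1)$. The term $-\nu g_j\xi_j$ points inward with size $\Omega(\nu)$.

Now consider a face $\pm\xi_j=b+\kappa$. Its points lie within $2\kappa$, coordinatewise, of points with $0\le b\le1$, all $|\xi_i|\le b$, and $\pm\xi_j=b$. At those points,
$$\pm\partial_jV_j-\partial_0V_0\le-b^{k-1}/K-K(1-b)\le-1/K.$$
Moving back to the face costs at most $cK\kappa=cK^{-2}$. The damping contributes $-K^{-2}\kappa\nu$ to $(\pm\xi_j-b)'$.

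Thus every face has an inward margin $\Omega(1+\nu)$, which exceeds the error from Step 4.

**Step 6: convergence.** Since $A$ is bounded, (7) bounds $v$ from below. By (6), $\|z\|$ decays exponentially. By (5), first $\dot v$ and then $\dot u$ are integrable, so GF converges to zero loss. In particular, $t_3$ is finite and $\tau\to\infty$. ∎

### A.5. Auxiliary Lemmas and Proofs

For $\tau\le T$, we have $\|w'\|\le2\epsilon\Lambda^2/(\rho^2\delta)$. Hence $\|w\|\le2\Lambda$ and $\phi\le\rho$ in this range. From (9),
$$\mu_ss'=1-rs^{r-1}/K-\nu gs+O(\rho)(1+\nu), \tag{14}$$
$$\zeta'=b^{k-2}\xi_m+\zeta^{k-1}\big(1-(\zeta/R)^{k'-k}\big)-K^{-1/2}\nu\zeta+O(\rho)(1+\nu). \tag{15}$$
Equation (12) applies whenever $p$ or $s$ is at least a positive constant.

**Lemma A.1 (The outer weight stays small).** As long as $\tau\le5$ and $|\zeta|\le R^{1/k}$, we have $p>p_1$, $\nu\le c$ and $\mu_ss=\tau+o(1)$.

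*Proof.* While $p\ge p_1$ and $s\le6/\mu_s$, equation (8) gives $A\le P(p)+7/\mu_s$ and $B\ge(1-O(\rho))p^2$. So $\nu\le c$ by (7), and $\mu_ss'=1+o(1)$ by (14). Hence $s$ cannot reach $6/\mu_s$. At $p=p_1$, equations (3) and (7) would give $\Gamma<\Gamma(t_1)$, which is impossible. ∎

**Lemma A.2 (Tracking).** If $\bar\tau\le T$ and $\nu\le K$ on $[0,\bar\tau]$, then $\int_0^{\bar\tau}|b^{k-2}\xi_m-\bar\xi_m|\,d\tau=o(1)$.

*Proof.* By (9) and (13), $\xi_j'=\partial_jV_j\pm c/K$. Put $\bar\xi_0=1$, $e_j=\xi_j-\bar\xi_j$ and $E_j=\int_0^{\bar\tau}|e_j|$. Integrating the equation for $b$, and using $|1-b|\le2(1-b^{r-1})+c\kappa$, gives $E_0\le c/K$.

For a gate and a latch, respectively,
$$e_j'=-Ke_j\pm\Big(cK\sum_{l<j}|e_l|+\frac cK+|\bar\xi_j'|\Big),\qquad e_j'=-K_j\bar\xi_i^{\,2}e_j\pm\Big(cK_j\sum_{l<j}|e_l|+\frac cK\Big).$$
Initially $|e_j|\le2$ for a gate, and $|e_j|\le1/K$ for a latch. In both cases,
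$$E_j\le2^{cn}\sum_{l<j}E_l+\frac{c\,(1+\sup|\bar\xi_j'|)}{K}.$$
The chain rule gives $|\bar\xi_j'|\le2^{\mathrm{poly}(n)}$. Hence $E_m\le2^{\mathrm{poly}(n)}/K$, where the polynomial does not depend on $K$. We chose $K$ large enough to make this $o(1)$. ∎

### A.6. Proof of Lemma 4.3

Until $|\zeta|=R^{1/k}$ or $\tau=5$, Lemmas A.1 and A.2 apply. Since $\bar\xi_m\ge0$, equation (15) keeps $\zeta\ge-0.1$. For $\tau\ge1$, it gives $\zeta'\ge0.8$ up to an error whose integral is $o(1)$. So $\zeta$ reaches 2 before $\tau=3.7$.

For $2\le\zeta\le R/2$, equation (15) gives
$$\zeta'\ge\zeta^{k-1}/2\qquad\text{provided that }K^{-1/2}\nu\le\zeta^{k-2}/8. \tag{16}$$
This growth can last for less than $0.1$ units of time. Hence $\zeta$ reaches $R^{1/k}$ before $\tau=4$. Since $|\zeta'|\le3$ while $|\zeta|\le1$, this happens after $\tau=1/4$. At that moment $\mu_ss\ge0.24$.

We now continue until $\tau=5$, $t=t_3$ or $\zeta=R/2$. While $\mu_ss\ge0.1$, equations (8) and (12) give $\nu^2gs^2\le1.011/g$. So $\nu gs\le1.006$ and $\nu\le c/g$. By (14), $-0.01\le\mu_ss'\le2$, so $\mu_ss\ge0.1$ persists. Since $\zeta^{k-2}\ge\sqrt R$, the condition in (16) persists too. Hence $\tau=5$ is not reached first.

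At $\zeta=R/2$, we would have $A\ge R$ and $B\le c$. By (12), this gives $\Gamma\ge R^2/c>1.01\,\Gamma_*$. So $t_3$ comes first, and $v\le c\delta/g\le1$ on $[t_1,t_3]$. ∎

### A.7. Proof of Lemma 4.4

Let $t_2$ be the first time at which $\Gamma=0.99\,\Gamma_*$.

**Step 1: $\zeta$ stays small.** We work until $\tau=T$, $t=t_2$ or $|\zeta|=1$. Lemma A.1 covers $\tau\le5$, where $\Gamma\le c$. After that, while $\mu_ss\ge2$, equations (8) and (12) give $\nu gs\le0.996$ and $\nu\le c/g$. By (14),
$$0.003\le\mu_ss'\le2$$
throughout, so $\mu_ss\ge2$ persists. For $\tau\ge5$, it follows that $1/c\le A\le c$.

Until $\nu$ first reaches $K$, Lemma A.2 and (15) keep $|\zeta|<1/T$. Indeed, while $|\zeta|\le1/T$, they give $|\zeta|\le T^{-2}+T^{-4}+o(1)$.

Once $\nu$ has reached $K$, equation (12) gives $\Gamma\ge K/c$. By (7), $\nu\ge K/c$ from then on, and the damping in (15) prevents $|\zeta|$ from reaching 1.

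**Step 2: $\tau(t_2)<T$.** Put $H=\frac12\sum_{j\ne s}\mu_j\xi_j^2$, so that $H\ge0$ and $H(0)\le1$. By (8) and (12), $\nu G=F+o(1)$. Therefore (9) gives
$$H'=pP'(p)-P(p)-s+\nu gs^2+o(1)\le r-0.004\,s\le r+1-\frac{\tau}{10^5\mu_s}.$$
If this held up to $T=10^6r\mu_s$, then $H(T)$ would be negative. So $5<\tau(t_2)<T$. At $t_2$, we have
$$|\zeta|<1<Ks,\qquad\nu\phi\le1,\qquad\|w\|\le2\Lambda,\qquad C\le\Lambda^3.$$

**Step 3: the imbalance decreases.** Consider an initial part of $[t_2,t_3]$ on which
$$|\zeta|\le Ks,\qquad\nu\phi\le\Gamma_*/5. \tag{17}$$
By (7), we have $2\phi\le0.41A$ and $B\le2gA^2$. The second bound gives $|p|,|\xi_0|,\dots,|\xi_m|\le g^{1/3}A$ and $\|a\|\le\rho A$. Now (8) yields $A\le s+0.41A+o(1)(A+s)$. Therefore
$$A\le2s,\qquad\nu s\ge\Gamma_*/3.$$

Every nonlinear monomial of $F$ has degree at least $r$. Apart from $-s^r/K$, each either involves only $p,\xi_0,\dots,\xi_m$ or carries the factor $R^{-4}$. The sum of the absolute values of these other monomials is therefore at most $g^{1/2}s^r$. The error in (10) is $O(\rho)s^r$. Writing $F_1$ for the linear part of $F$, we obtain
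$$\dot C<0,\qquad A-F_1\le2\phi. \tag{18}$$

**Step 4: (17) persists until $t_3$.** By (11), the error in (9) is now $O(\rho)(1+\nu s)$. At $|\zeta|=Ks$, we thus have
$$(|\zeta|-Ks)'\le K^c-K^{1/2}\nu s+Kg\nu s+O(\rho)(1+\nu s)<0.$$
So the first inequality in (17) cannot fail.

For the second, put $\Xi=\epsilon^{-0.9}$. Lemma 3.1, the bound $C\le\Lambda^3$, and $\|\tilde u\|=O(\Lambda)$ give $|v^2-\|w\|^2|\le\Xi$. Let $W$ be the current value of $\|w\|$. If $W\le4\sqrt\Xi$, then $\nu\phi\le1$.

Otherwise, consider the period since $\|w\|$ last equalled $W/2$. During it $v\ge0.43W$, and at its end $v\le1.04W$. Also $\nu A\le2A^2/B\le9/g$, so $v\,y^\top h(a)\le Y^2/100$. The residual on the second group of samples therefore has norm at least $0.99Y$, and $\|\dot w\|\ge0.9\,\epsilon vY$. By (5),
$$0.02\,\Gamma_*\rho^2\delta^2\ge\int\|\dot w\|^2dt\ge0.19\,\epsilon YW^2.$$
Hence $\nu\phi=\epsilon YvW/(\rho^2\delta^2)\le0.12\,\Gamma_*$, and the second inequality cannot fail either. In particular, $C(t_3)\le\Lambda^3$.

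**Step 5: beating the linear fit.** Completing squares gives
$$\nu F_1-\tfrac12\nu^2G\le\sum_j\frac{(\partial_jF_1)^2}{2g_j}\le\Gamma_*+1.$$
By (8), $\Gamma\le(1+O(\rho))(\Gamma_*+1)+\nu(A-F_1)$. So, whether $\varphi$ is true or false,
$$\nu(A-F_1)\ge3\qquad\text{for all }t\ge t_3. \tag{19}$$
Together with (18), this gives $\nu\phi\ge1$ at $t_3$. Hence $\epsilon v\|w\|\ge\rho^2\delta^2\ge1/M$. ∎

### A.8. Proof of Theorem 3.3

The claims about the dataset follow from (4), and convergence follows from Lemma 4.2.

Suppose $t\ge t_3$ and $v\ge M$. Then $\|\xi\|=O(1/(\rho v))$, so $\nu\|\xi\|^2\le\rho$. By (8) and (19), $\nu\phi\ge1$. Together with (11), this gives
$$\frac1M\le\epsilon v\|w\|\le12\qquad\text{whenever }t\ge t_3\text{ and }v\ge M. \tag{20}$$

**True formula.** By Lemma 4.3, $v(t_3)\le1$. Put $V=M^3$, and suppose that $v$ later rises from $V$ to $24MV$ while staying at least $V$. By (20), $\omega$ falls from at least $1/(MV)$ to at most $1/(2MV)$. At both ends $\epsilon^2C=\omega^2\pm\epsilon$, so $\epsilon^2C$ falls by at least $1/(2M^2V^2)$. But Lemma 3.1 allows a change of only $c/V^3=c/(M^3V^2)$, a contradiction.

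Hence $v\le24M^4$ after $t_3$, and $v^2\le M\Lambda_0$ at all times. Bounding the blocks of the Hessian gives
$$N\,S\le c\big(\sigma_1^2v^2+\|h(a)\|^2+\|z\|(\sigma_1^2|v|+\sigma_1)\big)\le1.$$

**False formula.** By Lemma 4.4, at time $t_3$ we have $v^2\ge v\|w\|-\Lambda^3\ge1/(2M\epsilon)$. Put $V^2=1/(4M\epsilon)$. As long as $v\ge V$ after $t_3$, Lemma 3.1 gives
$$-4^n-c\epsilon^{-4/5}\le C\le\Lambda^3+\frac{c}{V^3\epsilon^2},$$
so $|C|\le\epsilon^{-0.9}$. At $v=V$, equation (20) would give $\|w\|\ge4V$, and thus $C\ge15V^2>\epsilon^{-0.9}$. Therefore $v>V$ and $|C|\le\epsilon^{-0.9}$ for all $t\ge t_3$.

At the limit, the first group of samples forces $\tilde u=0$. The second gives $\epsilon\|w\|=\|h^{-1}(y/v)\|$, so $v\|w\|=(1\pm c/v)\sqrt Q$. Since $|v^2-v\|w\||\le|C|$ and $\sqrt Q\ge\rho^3/\epsilon$, we obtain $v^2=(1\pm\rho)\sqrt Q$.

Finally, $\|D-I\|_2\le c/v$ and $\|h(a)\|\le1/v$ at the limit. By (1),
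$$S(\theta(\infty))=(1\pm c\rho)\,\frac{\sigma_1^2}{N}\sqrt Q=(1\pm2^{-n})\,\hat S_2.\qquad∎$$
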